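# On Learning Real Functions from Examples and a Finite Theory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning functions, background information, connectionist networks, generalized shattering, continuum hypothesis.

**Abstract.** Before seeing examples of a function with real parameters, a learner is told a finite string about it. We ask how far such a string can lower the dimension of the learning problem. We answer this for the space of all connectionist networks, of every size and depth, on $p$ real inputs with a given non-affine analytic node function. The space of all polynomials is a special case. If the continuum is $\aleph_k$ with $k$ finite, the best choice of strings leaves dimension $k(\log(p+1)+\log\log(p+1)+O(1))$, whatever the number of weights. If the continuum is larger, the dimension stays infinite. Hence the learnability of these spaces from examples and background information is independent of the usual axioms of set theory.

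## 1. Introduction

Our subject is the value of background information to a learner whose target has real parameters. Natarajan (1989) studied two relevant settings. In the first, which he called Framework 2, a teacher supplies a *theory string* that depends on the target. He asked whether a space of high dimension can be split into components of low dimension, each with a short name, and proved that on discrete spaces it cannot. In the second setting, finite learnability, the functions are defined on the reals and the number of examples may depend only on the error parameter. Learning from examples alone in this setting is now well understood (Brukhim et al., 2022; Pabbaraju, 2026). As far as we know, the two settings have not been combined.

Consider all sigmoid networks with real weights on $p$ inputs. Finite strings are too few to name them. The obvious use of a string is to give the architecture and the leading digits of the weights. This leaves a box of weight vectors, for which the known bounds grow with the number of weights (Karpinski & Macintyre, 1997). The number of examples then depends on the target, as in the nonuniform learning of Benedek and Itai (1994). Our question is this: *can a finite theory leave a dimension that does not depend on the size of the network, and if so, how small can that dimension be?*

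The answer depends on how many real numbers there are. If $2^{\aleph_0}=\aleph_k$, the smallest dimension is $k(\log(p+1)+\log\log(p+1))$, to within an additive $5k$. If the inputs are restricted to be rational, it is exactly $k$. If $2^{\aleph_0}>\aleph_\omega$, it is infinite.

The closest earlier work is of two kinds. Ben-David et al. (2019) showed that the problem of finding a finite set of reals of nearly maximal probability is learnable if and only if $2^{\aleph_0}<\aleph_\omega$. Independence results for other learning problems followed (Hanneke & Yang, 2023; Asilis et al., 2025; Ben-David, Mansouri & Mehrotra, 2026). Separately, Schmerl (2017) characterized the algebraic hypergraphs that can be colored with countably many colors, continuing work that goes back to Erdős and Kakutani (1943).

We borrow from both. From Schmerl we take the device of coloring a point by the function that expresses it in a transcendence basis. From Kuratowski (1951) and Ben-David et al. we take the compression of a finite set to $k$ of its elements. These tools do not by themselves bound the dimension, because the inputs range over a continuum and may encode the weights of the networks being tested. Our contribution is a counting lemma that limits what such inputs can do, together with a matching construction.

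Section 2 sets out the framework. Section 3 gives the upper bound, for every space with analytic parameters. Section 4 gives the matching lower bound for networks, and Section 5 converts both into bounds on the number of examples. Section 6 shows that the theory must be non-constructive and that analyticity is needed. The longer proofs are in the Appendix.

## 2. Preliminaries

We work in ZFC, and logarithms are to base 2. Either $2^{\aleph_0}=\aleph_k$ for an integer $k\ge1$, or $2^{\aleph_0}>\aleph_\omega$. Each of these possibilities is consistent if ZFC is, even together with Martin's Axiom (Jech, 2003). The case $k=1$ is the continuum hypothesis, which implies Martin's Axiom. Throughout, $k$ is a positive integer and
$$\lambda(p)=\log(p+1)+\log\log(p+1).$$

A *space* is a set of real-valued functions on $\mathbf R^p$, or on a subset of it. We use Natarajan's two notions of shattering.

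**Definition.** A space $G$ *shatters* a finite set $S$ if there are $f,g\in G$, differing at every point of $S$, such that for each $S_1\subseteq S$ some member of $G$ equals $f$ on $S_1$ and $g$ on $S-S_1$. The *Natarajan dimension* $\operatorname{ndim}(G)$ is the supremum of the sizes of the shattered sets.

**Definition.** Let $\Pi_G(m)$ be the largest number of distinct sets $\{j: g(x_j)=y_j\}$, $g\in G$, over all choices of $m$ pairs $(x_j,y_j)$. The *graph dimension* $\operatorname{gdim}(G)$ is the supremum of the $m$ with $\Pi_G(m)=2^m$.

Taking $y_j=f(x_j)$ on a shattered set shows that $\operatorname{ndim}(G)\le\operatorname{gdim}(G)$.

**Definition.** A *theory* for $F$ is any function $T$ from $F$ to the finite binary strings. Its *components* are the spaces $F_t=\{f\in F:T(f)=t\}$. The *residual dimension* of $F$ is
$$\operatorname{res}(F)=\min_T\ \sup_t\ \operatorname{ndim}(F_t).$$

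**Definition.** $F$ is *finitely learnable in Framework 2*, with $m(h)$ examples, if there are a theory $T$ and a learner¹ with the following properties.

(a) The learner receives an error parameter $h$, the string $T(f)$, and $m(h)$ examples $(x,f(x))$. The points $x$ are drawn independently from an unknown distribution $P$.

(b) For every $f\in F$ and every countably supported $P$, with probability at least $1-1/h$ it outputs $g\in F$ with $P\{x:g(x)\ne f(x)\}\le1/h$.

**Remark.** The learner reads the whole string, whose length may vary with the target. If it read a number of bits bounded in terms of $h$, the theory could not affect learnability: one could try every prefix and compare the outputs on fresh examples. On discrete spaces a length bound is needed to stop the teacher from naming every target. Here finiteness already does so.

Countable support is assumed, as in Ben-David et al. (2019), so that all probabilities are defined. Under Martin's Axiom our results hold for every Borel distribution. □

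**Definition.** A space $F$ is *analytically parametrized* if there are countably many real-analytic functions $\Phi:\mathbf R^p\times\mathbf R^{n}\to\mathbf R$, with $n$ depending on $\Phi$, such that every $f\in F$ has the form $\Phi(\cdot,w)$.

**Definition.** For a node function $\tau:\mathbf R\to\mathbf R$, let $N(\tau,p)$ be the smallest vector space of functions on $\mathbf R^p$ that contains the affine functions and is closed under $g\mapsto\tau\circ g$.

These are the functions computed by acyclic networks of any size, with real weights and biases and a linear output. Substituting networks into a network gives a network. If $\tau$ is analytic, then $N(\tau,p)$ is analytically parametrized, with one $\Phi$ for each architecture. The choice $\tau(s)=1/(1+e^{-s})$ gives the sigmoid networks, and $\tau(s)=s^2$ gives all polynomials.

## 3. The dimension left by a theory

We begin with the simplest instance, which is a classical decomposition of the plane due to Sierpiński.

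**Example 1.** Let $F$ be all real functions on two points, so that $\operatorname{ndim}(F)=2$. Under the continuum hypothesis, order the reals so that each has countably many predecessors. For each real, fix a list of that real and its predecessors. Let the theory say which value of $f$ comes later in the order, and where the other value stands in its list. Within a component, one value determines the other. Hence $\operatorname{res}(F)=1$. □

The next lemma deals with all inputs at once. The number of parameters does not appear in it.

**Lemma 1 (Counting Lemma).** Let $F$ be an analytically parametrized space on $\mathbf R^p$ with $|F|\le\aleph_k$, and let $X\subseteq\mathbf R^p$ be countable. There is a theory for $F$ such that every component $G$ satisfies the following.

(a) $\displaystyle \Pi_G(m)\le\binom{m(p+1)+k}{k}$ for all $m$.

(b) $G$ shatters no $k+1$ points of $X$.

*Proof.* See the Appendix. □

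**Remark.** The idea is to express the weights in terms of independent reals. A function then passes through a given point for one of two reasons. Either its whole component does, or the point makes some of its reals dependent. Since $m$ points have only $m(p+1)$ coordinates, they create at most that many dependencies in the entire space. The theory lets $k$ of a function's dependent reals stand for all of them. □

**Theorem 1.** An analytically parametrized space on $\mathbf R^p$ of cardinality at most $\aleph_k$ has a theory whose components all have graph dimension less than $k(\lambda(p)+4)$.

*Proof.* Use the theory of Lemma 1, and suppose $\Pi_G(m)=2^m$. Put $q=p+1$, $L=\log q\ge1$ and $u=m/k$. From $\binom nk\le(en/k)^k$ we get $2^u\le e(uq+1)$.

At $u_0=L+\log L+4$ this inequality fails, since
$$e(u_0q+1)\le eq\,(u_0+\tfrac12)\le5.5\,eqL<16qL=2^{u_0}.$$
The ratio $2^u/(uq+1)$ increases for $u\ge2$, so $u<u_0$. □

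**Example 2.** Assume the continuum hypothesis. The real polynomials in one variable, of all degrees, then fall into countably many components, each of which cuts at most $2m+1$ subsets out of any $m$ points of the plane. Each component has graph dimension at most 2. The linear functions on $\mathbf R^p$, which have dimension $p$, have residual dimension $O(\log(p+1))$. □

## 4. Connectionist networks

We now show that Theorem 1 is sharp, including its second-order term. In this section and the next, $\tau$ is analytic and not affine. The first lemma uses the standard device of differentiating the node function (compare Leshno et al., 1993).

**Lemma 2.** (a) Every real function on a finite set $S\subseteq\mathbf R^p$ extends to a member of $N(\tau,p)$.

(b) Some $\alpha\in N(\tau,2)$ satisfies $\alpha(1,1)=1$ and $\alpha(0,v)=\alpha(v,0)=0$ for all real $v$.

*Proof.* (a) The restrictions of the networks to $S$ form a linear, hence closed, subspace $V$ of $\mathbf R^S$. Choose $c$ with $\tau''(c)\neq0$. For $v\in V$,
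$$\tau''(c)\,v^2=\lim_{\epsilon\to0}\frac{\tau(c+\epsilon v)+\tau(c-\epsilon v)-2\tau(c)}{\epsilon^2}\in V.$$
Thus $V$ is closed under products. It contains the constants and separates points, so $V=\mathbf R^S$.

(b) Let $\beta(u,v)=\tau(u+v)-\tau(u)-\tau(v)+\tau(0)$. Since $\tau$ is continuous and not affine, $\beta(u_0,v_0)\ne0$ for some $u_0,v_0$. Take $\alpha(u,v)=\beta(u_0u,v_0v)/\beta(u_0,v_0)$. □

**Definition.** A *labelled tree* of depth $r$ is a complete binary tree of depth $r$ whose non-root nodes carry distinct nonzero reals. A *branch* is the vector in $\mathbf R^r$ read along a path from the root to a leaf.

**Lemma 3.** Suppose $2^{\aleph_0}\ge\aleph_k$, and color $(\mathbf R^r)^k$ with countably many colors. There are $k$ labelled trees of depth $r$ such that all tuples $(w^1,\dots,w^k)$, with $w^i$ a branch of the $i$th tree, have the same color.

*Proof.* See the Appendix. The case $r=1$ is a theorem of Erdős and Hajnal (see Schmerl, 2017), and we follow its proof. □

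**Lemma 4.** Suppose $2^{\aleph_0}\ge\aleph_k$. For every theory for $N(\tau,p)$, some component contains $2^d$ functions that vanish at the origin and shatter $d$ points, where
$$d\ge k\max\{1,\lambda(p)-5\}.$$

*Proof.* See the Appendix. □

**Remark.** An input in $\mathbf R^p$ can be read as a polynomial with $p$ coefficients, and so can carry instructions for about $p$ nodes of a labelled tree. We arrange a tree with $2^r$ branches so that each of $r$ inputs needs to address only $O(2^r/r)$ nodes. This is the source of the term $\log\log(p+1)$. □

**Theorem 2.** If $2^{\aleph_0}=\aleph_k$, then
$$k\max\{1,\lambda(p)-5\}\ \le\ \operatorname{res}(N(\tau,p))\ <\ k(\lambda(p)+4).$$
If $2^{\aleph_0}>\aleph_\omega$, then $\operatorname{res}(N(\tau,p))$ is infinite. Both statements remain true if the residual dimension is defined by the graph dimension.

*Proof.* The space has cardinality $2^{\aleph_0}$. Apply Theorem 1, Lemma 4 and $\operatorname{ndim}\le\operatorname{gdim}$. In the second case Lemma 4 applies for every $k$. □

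When the inputs come from a countable set fixed in advance, such as the rational points, the dependence on $p$ disappears.

**Theorem 3.** Let $X\subseteq\mathbf R^p$ be countably infinite. If $2^{\aleph_0}=\aleph_k$, the restriction of $N(\tau,p)$ to $X$ has residual dimension exactly $k$.

*Proof.* For the upper bound, extend each restricted function to a network and apply Lemma 1(b).

For the lower bound, take distinct $x_1,\dots,x_k\in X$. By Lemma 2 there are networks $s_i$ with $s_i(x_i)=1$ and $s_i(x_j)=0$ for $j\ne i$. Color $w\in\mathbf R^k$ by the theory string of $\sum_iw_is_i$. Lemma 3 with $r=1$ gives a product of $k$ two-element sets in a single color. The corresponding functions shatter $\{x_1,\dots,x_k\}$. □

## 5. Finite learnability

By Lemma 2, $N(\tau,p)$ shatters every finite set. It is therefore not finitely learnable from examples alone (Natarajan, 1989, Theorem 8).

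**Theorem 4.** Suppose $2^{\aleph_0}=\aleph_k$ and $h\ge8$. The least number $m(h)$ of examples with which $N(\tau,p)$ can be learned in Framework 2 satisfies
$$c\,h\,\bigl(k\log(p+1)+\log h\bigr)\ \le\ m(h)\ \le\ C\,hk\,\bigl(\log(p+1)+\log h\bigr),$$
where $c,C>0$ are absolute constants. Under Martin's Axiom the same bounds hold when all Borel distributions are allowed.

*Proof.* (Upper bound) Use the theory of Lemma 1. Well-order each component so that every element has fewer than $2^{\aleph_0}$ predecessors. Put $H=(p+1)h$ and $s=\lceil4\log H\rceil+8$. The following rule, and the use of Martin's Axiom to analyze it, are those of Pestov (2011).

```
program learn-with-theory;
input: integer h, theory string t;
begin
    draw m = hks examples;
    output the first function of F_t consistent with them
end
```

Fix $f$ and $P$. Call $g\in F_t$ *bad* if it precedes $f$ and $P\{g\ne f\}>1/h$. Let $E_g$ be the closed set of $m$-tuples of inputs on which $g$ agrees with $f$. The learner can fail only on the union of the $E_g$ with $g$ bad.

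Choose a countable subunion $E$ of largest probability. Each $E_g-E$ is null, and so is the union of these sets. This is immediate if $P$ is countably supported. For a Borel distribution it follows from Martin's Axiom, under which a union of fewer than $2^{\aleph_0}$ null sets is null (Martin & Solovay, 1970).

It remains to bound the probability of $E$. We use the following theorem of Blumer et al. (1989). Suppose a countable family of Borel sets cuts at most $\Pi$ subsets out of any $2m$ points, and $m\ge8h$. Then $m$ independent points miss some member of probability greater than $1/h$ with probability at most $2\Pi\,2^{-m/h}$.

For the sets $\{g\ne f\}$, Lemma 1 gives $\Pi\le(e(2sH+1))^k\le(6sH)^k$. Also $2^{s/2}\ge16H^2$ and $2^{s/2}\ge s$. Hence $E$ has probability at most
$$2\left(\frac{6sH}{2^s}\right)^k\le2\left(\frac{3}{8H}\right)^k\le\frac1h .$$

(Lower bound) We apply the argument of Ehrenfeucht et al. (1989) to the $2^d$ functions of Lemma 4, which share a theory string. Put mass $8/(hd)$ on each shattered point and the rest on the origin. Choose the target uniformly from the $2^d$ functions.

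If $m\le hd/32$, each shattered point is unseen with probability at least $3/4$. At an unseen point the learner errs with probability at least $1/2$. Its expected error on the shattered set is thus at least $3/h$. For a successful learner this expectation is at most $1/h+8/h^2\le2/h$. Hence $m>hd/32$, and $d\ge k\log(p+1)/6$.

Next put mass $2/h$ on one shattered point and the rest on the origin, and take two of the functions that differ at that point. With probability $(1-2/h)^m$ the examples do not distinguish them. Success requires $(1-2/h)^m\le2/h$, which gives $m\ge(h/4)\ln(h/2)$. Averaging the two lower bounds completes the proof. □

**Corollary.** The space of all sigmoid networks on $p$ inputs is finitely learnable in Framework 2 if and only if $2^{\aleph_0}<\aleph_\omega$. The same holds for the space of all real polynomials in $p$ variables, and for every $N(\tau,p)$ with $\tau$ analytic and not affine. If ZFC is consistent, it does not decide whether these spaces are so learnable.

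*Proof.* The lower bound in Theorem 4 used only $2^{\aleph_0}\ge\aleph_k$. If $2^{\aleph_0}>\aleph_\omega$, it holds for every $k$. □

The independence persists when all Borel distributions are allowed. The continuum hypothesis implies Martin's Axiom, and the lower bound uses only finite supports.

**Remark.** The two bounds of Theorem 4 agree up to absolute constants when $k=1$ or $h\le p+1$. For countably supported distributions, the lower bound is attained for all parameters if the output need not lie in the space. Indeed, Pabbaraju (2026, Corollary 1.1) learns a space of DS dimension $d$ from $O(h(d+\log h))$ examples, and the DS dimension is at most the graph dimension, which Theorem 1 bounds. □

## 6. Where theory does not help

The next result marks two limits of the preceding ones. Neither depends on the size of the continuum.

**Theorem 5.** (a) Let $\tau$ be analytic and not affine. If a theory for $N(\tau,p)$ is a Borel function of the weights on every architecture, its components have unbounded Natarajan dimension.

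(b) Let $p\ge2$. Let $\tau$ be the rectifier $\max(s,0)$, or any function that takes different constant values on a left and a right half-line. Then $\operatorname{res}(N(\tau,p))$ is infinite.

*Proof.* (a) Given $d$ points, form $\sum_{i\le d}w_is_i$ as in Theorem 3. This is a single architecture with output weights $w$. The theory splits $\mathbf R^d$ into countably many Borel sets, one of which has positive measure. By the Lebesgue density theorem, that set contains $w+\{0,\eta\}^d$ for some $w$ and some $\eta>0$. Its component shatters the $d$ points.

(b) In each case some $\rho\in N(\tau,1)$ equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. For $w$ in the box $\prod_{i=1}^d(i,i+1)$, put
$$f_w(x)=\sum_{i=1}^d\rho(x_1-w_ix_2).$$
By the Baire category theorem, the vectors $w$ belonging to some component are dense in a cube $\prod_i(a_i-\eta,a_i+\eta)$ inside the box.

Let $x^j=(2a_j/\eta,\,2/\eta,\,0,\dots,0)$. Take $w$ in the cube with $|w_i-a_i|>\eta/2$ for all $i$. Then $f_w(x^j)=j$ if $w_j<a_j$, and $f_w(x^j)=j-1$ otherwise. By density, all $2^d$ patterns occur in the component. □

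Part (b) covers the linear threshold function and also infinitely differentiable step functions. Thus smoothness cannot replace analyticity. Part (a) parallels an observation of Hart (2019) about the learners of Ben-David et al.

## 7. Conclusion

On discrete spaces, a short theory cannot make an unlearnable space learnable. We have shown that on continuous spaces a finite theory can do so for polynomials and for analytic networks, exactly when the continuum is below $\aleph_\omega$. The remaining dimension is governed by the number of inputs and the index of the continuum, and not by the number of weights. By Theorem 5 the theories involved are non-constructive. The result therefore measures the information a finite string can carry and does not supply a practical way of teaching.

We have not determined whether the term $hk\log h$ in Theorem 4 is needed when the output must be a network. We also leave open the case of arbitrary Borel distributions without Martin's Axiom, and the case of rectifier networks with a single input.

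## Appendix

Here we prove Lemmas 1, 3 and 4.

### Proof of Lemma 1

We use three facts about o-minimal structures. Write $\operatorname{dcl}(A)$ for the set of reals definable with parameters from $A$.

1. The real field with the exponential function and all restricted analytic functions, $\mathbf R_{\mathrm{an},\exp}$, is o-minimal. Every map $\mathbf R^r\to\mathbf R^n$ definable in it is analytic on a definable dense open set (van den Dries & Miller, 1994).
2. In an o-minimal expansion of the real field, $\operatorname{dcl}$ has the exchange property (Pillay & Steinhorn, 1986). Independence over $A$ and the rank $\operatorname{rk}(Z/A)$ therefore obey the usual laws of a matroid.
3. In such a structure, a subset of $\mathbf R^r$ that is definable from $A$ and contains a tuple independent over $A$ has nonempty interior (Pillay, 1988, Section 1).

For polynomials, the reader may take independence to mean algebraic independence.

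**Independent coordinates.** Start with the ordered real field. Add constants for the coordinates of the points of $X$, and the restriction of each $\Phi$ to each cube $[-M,M]^{p+n}$, $M=1,2,\dots$. For each map $\varphi:\mathbf R^r\to\mathbf R^n$ definable without parameters, add a predicate for a dense open set $U_\varphi$ as in Fact 1. Repeat this last step $\omega$ times.

The resulting structure has a countable language. It is o-minimal, since its definable sets are definable in $\mathbf R_{\mathrm{an},\exp}$. From now on, definability refers to this structure. By Fact 3, every independent $r$-tuple lies in $U_\varphi$. Fact 3 and the identity theorem also give the following.

> (∗) Let $\psi$ be analytic on an open box and definable from $A$. If $\psi$ vanishes at a tuple independent over $A$, it vanishes on the whole box.

For each $f\in F$ choose a representation $f=\Phi(\cdot,w)$. Among the coordinates of all the chosen vectors $w$, take a maximal independent set $B$. Then $|B|\le\aleph_k$. For each $f$ we can write $w=\varphi(b)$, where $b=(b_1,\dots,b_r)$ consists of distinct elements of $B$ and $\varphi$ is definable without parameters.

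Choose pairwise disjoint open intervals $Q_i\ni b_i$ with rational endpoints, so that the closure of $Q=\prod_iQ_i$ lies in $U_\varphi$. Put $\Psi(x,u)=\Phi(x,\varphi(u))$ for $u\in Q$. Then $f=\Psi(\cdot,b)$. For each $x$ the function $\Psi(x,\cdot)$ is analytic on $Q$. It is definable from $x$, because $\varphi(Q)$ is bounded.

**Keys.** We define sets $B_\sigma$, indexed by certain sequences $\sigma$ of length at most $k$, with $|B_\sigma|\le\aleph_{k-|\sigma|}$. Start with $B_\emptyset=B$. Well-order each $B_\sigma$ in order type at most $\omega_{k-|\sigma|}$. If $|\sigma|<k$ and $a\in B_\sigma$, let $B_{\sigma a}$ be the set of predecessors of $a$ in $B_\sigma$. This set receives a new well-ordering of its own.

The *key* of a finite set $Z\subseteq B$ is the sequence obtained as follows. Start with $\sigma$ empty. While $|\sigma|<k$ and some elements of $Z$ are unused, append the unused element that is largest in the ordering of $B_\sigma$. At every stage the unused elements lie in $B_\sigma$. If any are left at the end, then $|\sigma|=k$, and each has a finite position in $B_\sigma$.

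**The theory.** Write $b_I$ for the coordinates of $b$ with indices in $I$. The string $T(f)$ records $\Phi$, $\varphi$ and $Q$. For each $I\subseteq\{1,\dots,r\}$ it also records:

- the sequence of indices at which the key of $b_I$ occurs;
- for every other $i\in I$, the position of $b_i$ in $B_\sigma$, where $\sigma$ is that key.

There are countably many possible records, so they can be written as finite strings.

Fix a component $G$. Its members share $\Psi$ and $Q$. Below, $f,f'\in G$ have tuples $b,b'$. Since the $Q_i$ are disjoint, an element common to $b$ and $b'$ has the same index in both.

**Claim 1.** If every element of the key of $b_I$ is a coordinate of $b'$, then $b'_I=b_I$.

*Proof.* The keys of $b_I$ and $b'_I$ occur at the same indices, and $b$ and $b'$ agree there. So the two keys are the same sequence $\sigma$. The remaining coordinates have the same positions in $B_\sigma$. □

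Now fix pairs $(x_1,y_1),\dots,(x_m,y_m)$. Let $A$ be the set of their coordinates, so that $|A|\le\nu=m(p+1)$. A *circuit* is a minimal subset of $B$ that is dependent over $A$. The *core* of $b$ is the union of the circuits contained in $b$.

A coordinate outside the core is not definable from $A$ and the other coordinates. Hence the coordinates outside the core are independent over $A$ together with the core.

**Claim 2.** If the cores of $b$ and $b'$ have the same key, then $f(x_j)=y_j$ exactly when $f'(x_j)=y_j$.

*Proof.* Let $b_I$ be the core of $b$. By Claim 1, $b'_I=b_I$. Suppose $f(x_j)=y_j$, and consider
$$\psi(u)=\Psi(x_j,b_I,u)-y_j$$
as a function of the coordinates outside $I$. It is definable from $A\cup b_I$ and vanishes at a tuple independent over that set. By (∗) it vanishes identically, so $f'(x_j)=y_j$. The converse follows by symmetry. □

**Claim 3.** At most $\binom{\nu+k}{k}$ sequences occur as keys of cores.

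*Proof.* For $|\sigma|<k$, let $A_\sigma$ be $A$ together with the entries of $\sigma$, and put
$$D_\sigma=\{a\in B_\sigma: a\in\operatorname{dcl}(A_\sigma\cup B_{\sigma a})\}.$$
For every initial segment $Y$ of $B_\sigma$, including $B_\sigma$ itself,
$$|D_\sigma\cap Y|=\sup\bigl\{|Z|-\operatorname{rk}(Z/A_\sigma): Z\subseteq Y\text{ finite}\bigr\},\tag{1}$$
where all infinite values are identified. To see this, note that $Y-D_\sigma$ is independent over $A_\sigma$, so the right side is at most the left. Conversely, take any $d$ elements of $D_\sigma\cap Y$. Form $Z$ by adding finitely many predecessors from which they are definable over $A_\sigma$. When the rank of $Z$ is computed in increasing order, these $d$ elements contribute nothing.

Since $B$ is independent, every finite $Z\subseteq B$ has
$$\operatorname{rk}(Z/A)=\operatorname{rk}(Z\cup A)-\operatorname{rk}(A)\ge|Z|-\nu.$$
By (1), $|D_\emptyset|\le\nu$.

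Next, let $a$ be the $d$th element of $D_\sigma$, with $|\sigma a|<k$. For finite $Z\subseteq B_{\sigma a}$,
$$\begin{aligned}
|Z|-\operatorname{rk}(Z/A_{\sigma a})&=|Z|+\operatorname{rk}(a/A_\sigma)-\operatorname{rk}(Z\cup\{a\}/A_\sigma)\\
&\le|Z\cup\{a\}|-\operatorname{rk}(Z\cup\{a\}/A_\sigma)\ \le\ d.
\end{aligned}$$
The last step is (1) for the initial segment ending at $a$. Applying (1) to $\sigma a$ gives $|D_{\sigma a}|\le d$.

Now let $(a_1,\dots,a_j)$ be the key of a core, and let $\sigma=(a_1,\dots,a_{i-1})$ for some $i\le j$. The element $a_i$ lies on a circuit within the core. Every other element of that circuit is an entry of $\sigma$ or lies in $B_{\sigma a_i}$. Hence $a_i\in D_\sigma$, say as its $d_i$th element.

The numbers $d_i$ determine the key, and we have shown that $\nu\ge d_1\ge\dots\ge d_j\ge1$. Padding with zeros gives a non-increasing sequence of length $k$ in $\{0,\dots,\nu\}$. There are $\binom{\nu+k}{k}$ such sequences. □

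Claims 2 and 3 prove part (a).

For part (b), let $x\in X$. Then $\Psi(x,\cdot)$ and its partial derivatives are definable without parameters. Let $I(x)$ be the set of $i$ for which $\partial\Psi(x,u)/\partial u_i$ is not identically zero on $Q$. We show that
$$f(x)=f'(x)\quad\text{if and only if}\quad b_{I(x)}=b'_{I(x)}.\tag{2}$$

The "if" direction holds because $Q$ is a box. For the converse, let $J=\{i:b_i\ne b'_i\}$. The tuple $b_J$ is independent over $b'$. Apply (∗) to $\Psi(x,\cdot)-\Psi(x,b')$, with the coordinates outside $J$ fixed at their common values. This function vanishes identically, so $\partial\Psi(x,u)/\partial u_i$ is zero at $u=b$ for each $i\in J$. Since $b$ is independent, a second application of (∗) gives $J\cap I(x)=\varnothing$. This proves (2).

Given $k+1$ points of $X$, let $I$ be the union of their sets $I(x)$. The key of $b_I$ occupies at most $k$ indices, and these are the same throughout $G$. They are covered by the sets $I(x)$ of some $k$ of the points. By (2) and Claim 1, two members of $G$ that agree at those $k$ points also agree at the remaining one. So the $k+1$ points are not shattered. □

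### Proof of Lemma 3

**Claim.** Let $\kappa$ be infinite and let $Y$ be a set of $\kappa^+$ nonzero reals. Every coloring of $Y^r$ with at most $\kappa$ colors is constant on the branches of some tree with labels in $Y$.

*Proof.* Extend the coloring to shorter vectors by downward induction. Give $(y_1,\dots,y_i)$ a color that $(y_1,\dots,y_i,y)$ has for infinitely many $y\in Y$. Now label the tree from the root, one node at a time, so that every path has the color of the empty vector. There are infinitely many choices at each step, so the labels can be kept distinct. □

Fix sets $Y_1,\dots,Y_k$ of nonzero reals with $|Y_i|=\aleph_i$. We prove by induction on $i$ that every countable coloring of $Y_1^r\times\dots\times Y_i^r$ admits $i$ trees as required, the $j$th with labels in $Y_j$. The case $i=0$ is trivial.

For each $w\in Y_i^r$, fix the last argument at $w$ and apply the inductive hypothesis. This yields $i-1$ trees and a color. There are at most $\aleph_{i-1}$ possible outcomes. By the claim, the outcome is the same for all branches $w$ of some tree with labels in $Y_i$. Take this as the $i$th tree. □

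### Proof of Lemma 4

To obtain $d=k$, use the lower-bound construction of Theorem 3 with nonzero points $x_i$, requiring also that $s_i(0)=0$. This suffices if $\lambda(p)\le6$.

Otherwise $L=\log(p+1)>4$. Put
$$n=\lfloor L\rfloor-2,\qquad \ell=\lfloor\log n\rfloor,\qquad r=n+\ell.$$
We have $n>L-3$ and
$$\ell\ge\log(n+1)-1>\log(L-2)-1\ge\log L-2.$$
Hence $r>\lambda(p)-5$. We shall shatter $kr$ points.

**A decision tree.** In the complete binary tree of depth $r$, let each internal node query one of $r$ Boolean variables. Its two children stand for the answers 0 and 1. The first $\ell$ levels query variables $n+1,\dots,n+\ell$. Below the $a$th node of depth $\ell$, where $1\le a\le2^\ell\le n$, the variables $1,\dots,n$ are queried in cyclic order starting from $a$. Every path queries each variable once, so the paths correspond bijectively to the assignments in $\{0,1\}^r$.

Let $V_j$ be the tree obtained by cutting off each path just after it answers variable $j$. If $j\le n$, this variable is queried at a different depth in each of the $2^\ell$ subtrees. So $V_j$ has at most $2+4+\dots+2^n=2^{n+1}-2$ leaves. If $j>n$, it has at most $2^\ell\le n$ leaves. In either case $V_j$ has at most $2^{n+2}-6<p$ nodes besides the root.

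**The networks.** By Lemma 2(a), choose $\chi_1,\chi_2\in N(\tau,1)$ that restrict on $\{0,1,2\}$ to the indicators of 1 and of 2. With $\alpha$ from Lemma 2(b), put
$$\Gamma(a,v)=\chi_1(a)+\alpha(\chi_2(a),v).$$
Then $\Gamma(0,v)=0$ and $\Gamma(1,v)=1$ for every real $v$, while $\Gamma(2,v)=v$ for $v\in\{0,1\}$.

For $x\in\mathbf R^p$ let $q_x(z)=x_1+x_2z+\dots+x_pz^{p-1}$. For fixed $z$ this is linear in $x$. Hence for each $w\in\mathbf R^r$ the function
$$g_w(x)=\Gamma\Bigl(q_x(w_1),\Gamma\bigl(q_x(w_2),\dots,\Gamma(q_x(w_r),0)\dots\bigr)\Bigr)$$
is a network. Let $s_i\in N(\tau,1)$ restrict on $\{0,\dots,k\}$ to the indicator of $i$, and put
$$f_{w^1,\dots,w^k}(x)=\sum_{i=1}^k\alpha\bigl(s_i(x_1),\,g_{w^i}(x)\bigr).$$
These functions lie in $N(\tau,p)$ and vanish at the origin.

Color $(w^1,\dots,w^k)$ by the theory string of $f_{w^1,\dots,w^k}$. Lemma 3 gives $k$ labelled trees whose tuples of branches all yield functions in one component.

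**The points.** Identify each labelled tree with the decision tree above. For $i\le k$ and $j\le r$, choose $x^{ij}\in\mathbf R^p$ so that the polynomial $q_{x^{ij}}$ takes:

- the value $i$ at 0;
- the value 2 at the label, in the $i$th tree, of each internal non-root node of $V_j$;
- the answer just given to variable $j$ at the label, in the $i$th tree, of each leaf of $V_j$.

These are at most $p$ conditions at distinct reals, so such a polynomial exists.

Along any branch $w^i$ of the $i$th tree, the values of $q_{x^{ij}}$ begin $2,\dots,2,\gamma$, where $\gamma\in\{0,1\}$ is the value that the branch assigns to variable $j$. Thus $g_{w^i}(x^{ij})=\gamma$. The first coordinate of $x^{ij}$ is $i$, so the other summands vanish and $f_{w^1,\dots,w^k}(x^{ij})=\gamma$.

As the $k$ branches vary, every pattern in $\{0,1\}^{kr}$ occurs exactly once. The $kr$ points $x^{ij}$ are therefore distinct and shattered. □

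## Notes

1. A learner is any rule mapping its inputs to a function. Like Natarajan (1989), we do not require it to be computable when only the number of examples is at issue.

## References

Asilis, J., Devic, S., Dughmi, S., Sharan, V., & Teng, S.-H. (2025). Proper learnability and the role of unlabeled data. *Proceedings of the International Conference on Algorithmic Learning Theory.*

Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A., & Yehudayoff, A. (2019). Learnability can be undecidable. *Nature Machine Intelligence, 1,* 44–48. See also arXiv:1711.05195.

Ben-David, S., Mansouri, F., & Mehrotra, A. (2026). *Deterministic proper positive-only learning is independent of ZFC.* arXiv:2611.29737.

Benedek, G. M., & Itai, A. (1994). Nonuniform learnability. *Journal of Computer and System Sciences, 48,* 311–323.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM, 36,* 929–965.

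Brukhim, N., Carmon, D., Dinur, I., Moran, S., & Yehudayoff, A. (2022). A characterization of multiclass learnability. *Proceedings of the Symposium on Foundations of Computer Science.*

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation, 82,* 247–261.

Erdős, P., & Kakutani, S. (1943). On non-denumerable graphs. *Bulletin of the American Mathematical Society, 49,* 457–461.

Hanneke, S., & Yang, L. (2023). Bandit learnability can be undecidable. *Proceedings of the Conference on Learning Theory.*

Hart, K. P. (2019). *Machine learning and the Continuum Hypothesis.* arXiv:1901.04773.

Jech, T. (2003). *Set theory* (3rd ed.). Berlin: Springer.

Karpinski, M., & Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences, 54,* 169–176.

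Kuratowski, K. (1951). Sur une caractérisation des alephs. *Fundamenta Mathematicae, 38,* 14–17.

Leshno, M., Lin, V. Ya., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks, 6,* 861–867.

Martin, D. A., & Solovay, R. M. (1970). Internal Cohen extensions. *Annals of Mathematical Logic, 2,* 143–178.

Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning, 4,* 67–97.

Pabbaraju, C. (2026). *The optimal sample complexity of multiclass and list learning.* arXiv:2604.24749.

Pestov, V. (2011). *PAC learnability versus VC dimension: A footnote to a basic result of statistical learning.* arXiv:1104.2097.

Pillay, A. (1988). On groups and fields definable in o-minimal structures. *Journal of Pure and Applied Algebra, 53,* 239–255.

Pillay, A., & Steinhorn, C. (1986). Definable sets in ordered structures I. *Transactions of the American Mathematical Society, 295,* 565–592.

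Schmerl, J. H. (2017). Chromatic numbers of algebraic hypergraphs. *Combinatorica, 37.* See also arXiv:1408.4716.

van den Dries, L., & Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics, 85,* 19–56.
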